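# Integrating Out One Parameter Saves Exactly an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid based Bayesian methods evaluate an unnormalised posterior on a deterministic point set and compute marginals from the values. We ask how many evaluations this takes when one of $s\ge2$ parameters is integrated out and the posterior has mixed Sobolev smoothness $\alpha$. The best error for recovering the whole posterior from $N$ values is known to have order $N^{-\alpha}(\log N)^{\alpha(s-1)}$. First, for every $\alpha>1/2$, we construct a point set on which the error for the marginal is smaller by a factor $(\log\log N)^{\alpha}$. A single evaluation carries up to order $\log\log N$ measurements at different scales, and signed averaging separates them again. Second, for $\alpha<3/2$, we prove that no deterministic method does better. In this range the exact order is therefore $N^{-\alpha}(\log N)^{\alpha(s-1)}(\log\log N)^{-\alpha}$, both in $L_2$ and in total variation.

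## 1 Introduction

Methods such as INLA (Rue et al. 2009) obtain marginal distributions from the values of a posterior on a grid. Joshi, Brown and Joe (2016) replaced the grid by a low discrepancy point set and studied the convergence of the fitted marginals; see also Brown et al. (2019). Their aim was to reduce the number of evaluations. This raises the question of how small that number can be, and of which point sets attain it.

For functions of mixed smoothness $\alpha>1/2$, the two neighbouring problems are solved. The normalising constant has minimal error of order $N^{-\alpha}(\log N)^{(s-1)/2}$, by results of Frolov and Bykovskii (see Dũng et al. 2018). The whole function has minimal $L_2$ error of order $N^{-\alpha}(\log N)^{\alpha(s-1)}$ (Dolbeault et al. 2023), and explicit points attaining this were recently given by Käßemodel et al. (2026) and Dũng (2026). Marginalisation lies between the two. It has been studied for other smoothness classes as *parametric integration* (Heinrich and Sindambiwe 1999, Daun and Heinrich 2014), with logarithmic gaps in limiting cases.

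In this paper we find its exact order when one variable is integrated out. On the torus $\mathbb T^s=[0,1)^s$ let
$$\|f\|_\alpha^2=\sum_{\mathbf h\in\mathbb Z^s}|\hat f(\mathbf h)|^2\prod_{r=1}^s\max(1,|h_r|)^{2\alpha},$$
and let $Mf$ be the integral of $f$ over its last variable. Define
$$e_N=\inf_{\mathcal A}\ \sup_{\|f\|_\alpha\le1}\|Mf-\mathcal A(f)\|_2 ,$$
where $\mathcal A$ ranges over all deterministic methods, possibly nonlinear and adaptive, that use $N$ values of $f$.

**Theorem 1.1.** *Let $s\ge2$ and $\alpha>1/2$. For large $N$,*
$$e_N\lesssim\left(\frac{(\log N)^{s-1}}{N\log\log N}\right)^{\alpha},$$
*and a linear nonadaptive method attains this bound. If $\alpha<3/2$, the reverse inequality also holds, even when the error is measured in $L_1$.*

The range $\alpha<3/2$ includes $\alpha=1$, the usual setting of discrepancy theory. In this range, integrating out a parameter reduces the cost of a given accuracy by a factor of order exactly $\log\log N$.

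The paper is organised as follows. The rest of this section recalls nets and fixes notation. Section 2 describes the new point set, Section 3 proves the upper bound and Section 4 proves the lower bound. Examples follow in Section 5 and a discussion in Section 6. Two technical estimates are left to the appendices.

### 1.1 Low discrepancy sequences

A dyadic box has *shape* $\mathbf i\in\mathbb N_0^s$ if its sides are $2^{-i_r}$. The lower corners of these boxes form the *grid of shape* $\mathbf i$. We write $|\mathbf i|=\sum_r i_r$.

A $(\tau,m,s)$-*net* has $2^m$ points, with exactly $2^\tau$ in every dyadic box of volume $2^{\tau-m}$. There is a $\tau=\tau(s)$ for which such nets exist for all $m\ge\tau$. With the same $\tau$ there is a Sobol' sequence in $[0,1)^{s-2}$ in which every aligned run of $2^m$ terms, $m\ge\tau$, is a $(\tau,m,s-2)$-net (Niederreiter 1992).

### 1.2 Notation

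Implied constants depend only on $s$ and $\alpha$. Put $d=s-2$ and write points as $(\mathbf w,x,y)$, where $\mathbf w\in\mathbb T^d$ and $y$ is integrated out. Shapes are written $\mathbf i=(\mathbf i',i,j)$ accordingly. Fix $\beta$ with $1/2<\beta<\min(1,\alpha)$.

In one variable let $E_af(x)=f(2^{-a}\lfloor2^ax\rfloor)$, let $A_a$ average over the dyadic intervals of length $2^{-a}$, and put $E_{-1}=A_{-1}=0$. Vector subscripts denote tensor products. The *surplus* $f_{\mathbf i}=\bigotimes_r(E_{i_r}-E_{i_r-1})f$ is constant on boxes of shape $\mathbf i$. By Käßemodel et al. (2026, Proposition 3 and Remark 7), $f=\sum f_{\mathbf i}$ absolutely and uniformly, and
$$\sum_{\mathbf i}2^{2\beta|\mathbf i|}\|f_{\mathbf i}\|_2^2\lesssim\|f\|_\beta^2.\tag{1}$$
If a multiset $Z$ has at most $B$ points in each box of shape $\mathbf i$, then
$$\sum_{z\in Z}|f_{\mathbf i}(z)|^2\le B\,2^{|\mathbf i|}\|f_{\mathbf i}\|_2^2.\tag{2}$$

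Let $\mathcal Q(\mathbf p,m)$ consist of a scaled copy of a $(\tau,m-|\mathbf p|+\tau,s)$-net in every box of shape $\mathbf p$. It is empty if $|\mathbf p|>m$. Suppose that $F=\sum_{\mathbf i\in S}f_{\mathbf i}$, that $\mathbf i\ge\mathbf p$ throughout $S$, and that $F$ vanishes on $\mathcal Q(\mathbf p,m)$. Then
$$\|A_{\mathbf p}F\|_2\lesssim\sum_{\mathbf i\in S,\ |\mathbf i|>m}2^{(|\mathbf i|-m)/2}\|f_{\mathbf i}\|_2.\tag{3}$$
Indeed, the net averages are exact when $|\mathbf i|\le m$. For the other terms, apply Jensen's inequality and (2) with $B=2^\tau$.

## 2 Approximation to a marginal using deterministic point sets

### 2.1 Reduction to the choice of points

Given a point set $\mathcal P$, let $f^*$ be the interpolant of $f$ of least norm. Then $f^*$ depends linearly on the data, $f-f^*$ vanishes on $\mathcal P$, and $\|f-f^*\|_\alpha\le\|f\|_\alpha$. It therefore suffices to find, for every large $n$, a set of $O(n^{s-1}2^n/\log n)$ points such that
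$$f|_{\mathcal P}=0\quad\Longrightarrow\quad\|Mf\|_2\lesssim2^{-\alpha n}\|f\|_\alpha.\tag{4}$$

The idea is as follows. As in the combination technique (Griebel et al. 1992), a value of $f$ is approximately a sum of values at rounded points, one for each range of scales. We arrange that most of the rounded points are shared, and hence cheap. The others are useful measurements, and one evaluation gives the sum of many of them. To isolate one, we cancel those at finer scales in $x$ exactly, by a signed average over $y$. Those at coarser scales are made geometrically weaker and removed recursively. This last step resembles superposition coding (Cover 1972).

### 2.2 Using superposed point sets

Fix $\vartheta\in(1/(2\beta),1)$ and $\varepsilon>0$ such that
$$\vartheta+3\varepsilon<1,\qquad4\varepsilon\le\vartheta\beta-\tfrac12,\qquad\varepsilon\le2(\alpha-\beta)\vartheta.$$
An integer $K\ge16$ and a constant $C_1\ge2$ will be chosen in the proofs of Theorems 3.3 and 3.4. Let $\lambda\asymp(\log n)^{C_1}$ be a power of two, and put
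$$\rho=\lfloor\vartheta\log_2n\rfloor,\quad\nu=n+\rho,\quad P=\lfloor\varepsilon\log_Kn\rfloor,\quad\Lambda=d(2\lambda+\tau).$$
On a first reading one may take $s=2$. Then $\mathbf w$ is absent, $\Lambda=0$, and the labels below are trivial.

**Slabs.** We treat a limited range of scales in $\mathbf w$ at a time. Fix $\mathbf c,\mathbf g\in\mathbb N_0^d$ with $0\le g_r-c_r\le2\lambda$ and $|\mathbf c|\le n-n/\lambda^2$. Put $\mu=\nu-|\mathbf c|$.

Call $G$ a *slab function* if, for each $r$ with $c_r>0$, it vanishes whenever $w_r\in2^{-c_r}\mathbb Z$. With $E_{\mathbf g}$ acting on $\mathbf w$ only, we then have
$$E_{\mathbf g}G=\sum_{\mathbf i\in\mathcal I}G_{\mathbf i},\qquad\mathcal I=\{\mathbf i:\ \mathbf i'\le\mathbf g,\ \ i'_r>c_r\text{ whenever }c_r>0\}.$$
Define $\|G\|_{\alpha,\mathbf c}$ like $\|G\|_\alpha$, but with $\max(2^{c_r},|h_r|)$ for $r\le d$.

For $0\le\ell<2^\Lambda$, let $\xi(\ell)$ be the $\ell$th Sobol' point with coordinate $r$ truncated to $g_r-c_r$ binary digits. These points cover the grid of shape $\mathbf g-\mathbf c$ uniformly. Put $\mathbf w(\ell)=(2^{-c_r}\xi_r(\ell))_r$. Everything below is repeated at all $2^{|\mathbf c|}$ translates of $\mathbf w$ by the grid of shape $\mathbf c$, and sums and counts include these translates.

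**Stages.** Cut the interval $[0,\mu]$, which we regard as time, into consecutive *stages* with integer endpoints. There are $P$ *phases*. Phase $p$ consists of $K^{P-p}$ stages called *windows*, each of length
$$L_p=K^pL_0,\qquad L_0=\left\lfloor\frac{\mu-P(\Lambda+1)}{PK^P}\right\rfloor\ge n^{1-2\varepsilon}.$$
Thus every phase has length $T=K^PL_0\le\nu/P$. Consecutive phases are separated by a stage of length $\Lambda+1$, called a *switch*. A final stage takes up the remaining length, which lies between $\Lambda+1$ and $\Lambda+1+PK^P$. There are $O(n^\varepsilon)$ stages.

**Nodes and edges.** A *node* at an endpoint $a$ of a stage is an integer pair $(X,Y)$ with $0\le X<2^a$ and $0\le Y<2^{\mu-a}$. Its *label* is $\ell=(X+Y)\bmod2^\Lambda$, and we identify it with the point $(\mathbf w(\ell),X2^{-a},Y2^{a-\mu})$. There are $2^\nu$ nodes at each such time.

An *edge* of the stage $[a,a+L]$ is specified by a *cell* $(I,J)$ and a *type* $(\ell,u,v)$, where
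$$0\le I<2^a,\quad0\le J<2^{\mu-a-L},\quad0\le\ell<2^\Lambda,\quad0\le u,v<2^{L-\Lambda}.$$
Put
$$X=I2^L+u2^\Lambda+((\ell-J)\bmod2^\Lambda),\qquad Y=J2^L+v2^\Lambda+((\ell-I)\bmod2^\Lambda).$$
The edge leads from the node $(I,Y)$ at time $a$ to the node $(X,J)$ at time $a+L$. Both have label $\ell$. We identify the edge with the point $(\mathbf w(\ell),X2^{-a-L},Y2^{a-\mu})$.

Within a cell, the initial nodes correspond bijectively to the pairs $(\ell,v)$, and the terminal nodes to the pairs $(\ell,u)$. An edge is *straight* if $u=v$.

**Auxiliary points.** To a window $b=[a,a+L]$ attach the rectangle of levels
$$R_b=(a,\,a+L-\Lambda]\times(\mu-a-L,\,\mu-a-\Lambda],$$
and put $\Phi_{b,\mathbf i'}=\sum_{(i,j)\in R_b}G_{\mathbf i}$. By telescoping, one value of $\Phi_{b,\mathbf i'}$ uses at most $2^s$ values of $G$. The *auxiliary set* consists of:

- (a) all nodes, all straight edges and all edges of switches;
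- (b) for each window, the grids of shapes $(\mathbf g,a,\mu-a-\Lambda)$ and $(\mathbf g,a+L-\Lambda,\mu-a-L)$;
- (c) the points that determine $G_{\mathbf i}$, for each $\mathbf i\in\mathcal I$ with $|\mathbf i|\le\nu$ and $(i,j)$ in no $R_b$;
- (d) the points that determine $\Phi_{b,\mathbf i'}$ on $\mathcal Q((\mathbf i',a,0),\nu)$, for each window $b$ and each $\mathbf i'$ occurring in $\mathcal I$.

This set has $O(n^{2\varepsilon}2^\nu)=o(n2^n/\log n)$ points. Only (c) needs comment. For fixed $\mathbf i'$, each $i$ contributes $O(2^\nu)$ points, and at most $n^{\varepsilon+o(1)}$ values of $i$ lie outside the windows or within $\Lambda$ of an endpoint. For the other $i$ in a window, (c) forces $j\le\mu-a-L$. A geometric sum then gives $O((\Lambda+1)2^\nu)$ points per window.

**Layers.** For $1\le p\le P$ and $0\le t<P$ put
$$D_{p,t}=\lambda^dL_p2^{-\rho-t}\ge1.$$
Theorem 3.1 supplies a set $W_{p,t}$ of types for the windows of phase $p$. It is symmetric in $u$ and $v$, and has $O(D_{p,t})$ elements for each fixed $(\ell,v)$. Greedy edge colouring splits its non-straight types among $O(D_{p,t})$ involutions $(\ell,v)\mapsto(\ell,u)$, whose fixed points correspond to straight edges. Phase $p$ thus has $O(\lambda^dT2^{-\rho-t})$ pairs of a window and an involution, uniformly in $p$.

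For each $t$ and each residue class modulo $t+1$, form a *pool* of $O(\lambda^dT2^{-\rho-t})$ *layers*. Let $p_1<p_2<\cdots$ be the phases in that residue class. In each phase $p_m$, give each pair to a different layer of the pool, and give any spare layer an arbitrary window with the identity. Each layer now has one window $b_m$ and one involution in every phase $p_m$.

A layer consists of $4\cdot2^\nu$ paths. One starts at each node at time $0$ in each *state* $(\sigma_0,\sigma_1)\in\{\pm1\}^2$. A path follows straight edges and keeps its state, with two exceptions.

1. It enters $b_m$ in a state $(\sigma_{m-1},\sigma_m)$. If $\sigma_m=1$, it follows the involution there.
2. At the switch immediately before phase $p_{m+1}$, its initial node determines $v\in\{0,1\}$. It takes the edge with $(-1)^u=\sigma_{m-1}\sigma_m$. Its new state is $(\sigma_m,\sigma_{m+1})$, where $\sigma_{m+1}=(-1)^v$.

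Every stage acts bijectively on pairs of a node and a state. Hence each such pair is visited by exactly one path of the layer.

A path defines a point $z=(\mathbf w(\ell),x,y)$, with $x$ taken from its last node and $y$ from its first. Its node at time $a$ consists of the first $a$ digits of $x$ and the first $\mu-a$ digits of $y$.

The *slab design* is the auxiliary set together with the points of all paths. Its size is
$$\lesssim n^{2\varepsilon}2^\nu+\sum_{t\ge0}(t+1)\lambda^dT2^{-\rho-t}2^\nu\lesssim\lambda^d\,\frac{n2^n}{\log n}.\tag{5}$$

**New algorithm: using superposed point sets**

1. Split the levels of $\mathbf w$ into cubes of side $\lambda$, as in Theorem 3.4.
2. Build the corresponding slab designs.
3. Add their coarse copies and the three correction sets specified in Theorem 3.4.
4. Evaluate the posterior on these points and form the interpolant of least norm.
5. Integrate the interpolant over $y$.

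## 3 Convergence theorems

In Theorems 3.1–3.3, $G$ is a slab function with $\|G\|_{\alpha,\mathbf c}<\infty$ that vanishes on the auxiliary set. By (1) and the Cauchy–Schwarz inequality,
$$\eta:=\sum_{\mathbf i\in\mathcal I,\ |\mathbf i|>\nu}2^{(|\mathbf i|-\nu)/2}\|G_{\mathbf i}\|_2\lesssim(\lambda^dn)^{1/2}2^{-\beta\nu}\|G\|_\beta.\tag{6}$$
For a window $b=[a,a+L]$, let $\kappa_b^2$ be the part of $\|G\|_{\alpha,\mathbf c}^2$ coming from frequencies with $2^{a-1}\le|h_x|\le2^{a+L}$, plus $2^{-2(\alpha-\beta)\rho}\|G\|_{\alpha,\mathbf c}^2$. The choice of $\varepsilon$ gives
$$\sum_b\kappa_b^2\lesssim\|G\|_{\alpha,\mathbf c}^2.\tag{7}$$

Fix a phase $q$, ending at time $a^*$. Let $\bar G$ be the average of $G$ over the group $\mathcal T$ of translations of $y$ by multiples of $2^{-(\mu-a^*-\Lambda)}$. Before time $a^*$ these translations change $J$ by a multiple of $2^\Lambda$, so they map edges to edges of the same type. In particular, $\bar G$ vanishes on the straight edges before time $a^*$.

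For a window $b$ of phase $p$, let $\|F\|_b$ be the root mean square of $F$ on the grid of shape $(\mathbf g,a+L-\Lambda,\mu-a-\Lambda)$. Also let
$$\|F\|_{b,t}^2=\frac1{D_{p,t}2^\nu}\sum_e|F(e)|^2,$$
where $e$ runs over the edges of $b$ with type in $W_{p,t}$.

We use Proposition 17 of Dolbeault et al. (2023), which rests on the solution of the Kadison–Singer problem. Suppose that finitely many vectors $\mathbf y_i\in\ell_2$ satisfy $\|\mathbf y_i\|^2\le2m$. Suppose also that the mean of $\mathbf y_i\mathbf y_i^*$ is within $1/2$, in operator norm, of $\operatorname{diag}(I_m,B)$ for some Hermitian $B$ with $\|B\|\le1$. Then there is a subset of $O(m)$ indices on which $m^{-1}\sum\mathbf y_i\mathbf y_i^*$ has norm $O(1)$ and has leading $m\times m$ block at least $cI_m$. The constants are absolute and $c>0$.

**Theorem 3.1.** *The sets $W_{p,t}$ can be chosen independently of $G$ and $q$, with the symmetry and degree bound stated above, so that the following holds. For every window $b$ of a phase $p\le q$,*
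$$\|\bar G\|_b\lesssim\|\bar G\|_{b,t}+\delta_{b,t},\qquad\|\bar G\|_{b,t}\lesssim\|\bar G\|_b+\delta_{b,t},$$
*where $\delta_{b,t}=2^{-\alpha(n-t)}\kappa_b+\lambda^s\eta$. The constants do not depend on $K$.*

**Proof.** Write $L=L_p$, $D=D_{p,t}$ and $U=2^{L-\rho-t}$.

*Choice of the types.* Give the set $\Omega$ of types the uniform probability measure. Map $(\ell,u,v)$ to $(\xi(\ell),u2^{\Lambda-L},v2^{\Lambda-L})$. This covers a grid in $\mathbb T^s$ uniformly, so the distinct characters of that grid are orthonormal on $\Omega$. For $\mathbf H\in\mathbb Z^s$ let $e_{\mathbf H}(z)=e^{2\pi\mathrm i\mathbf H\cdot z}$ and
$$\omega(\mathbf H)=|H_xH_y|\prod_{r\le d}\max(1,|H_r|).$$

Represent each character by a frequency whose coordinates have least absolute value. At most $2^{L+1}$ representatives have $\omega=0$. For any $V>0$, summing first over $H_y$ shows that $O(\lambda^dLV)$ representatives have $0<\omega\le V$. Since $\lambda^dLU=D2^L$, there is a set $\Gamma$ of $m\asymp D2^L$ characters that includes all those with $\omega\le U$.

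For a character outside $\Gamma$, the sum of $(\omega(\mathbf H)/U)^{-2\beta}$ over all its frequencies is at most a constant times the term of its representative, because $2\beta>1$. Consider the functions $(\omega(\mathbf H)/U)^{-\beta}e_{\mathbf H}$ whose character is outside $\Gamma$. It follows that their Gram matrix on $\Omega$ has norm $O(1)$. By the count above, their squared moduli sum to $O(m)$ at each point.

We also use partitions of $\Omega$ into equal parts. Two of them are given by $(\ell,u)$ and by $(\ell,v)$. If $d\ge1$, then for each $(\mathbf m',m_1,m_2)\in\mathbb N_0^s$ with sum $\Lambda-\tau$ and $\mathbf m'\le\mathbf g-\mathbf c$, we also partition by the data
$$v,\quad\text{the first }m_1\text{ digits of }u,\quad\lfloor\ell2^{m_2-\Lambda}\rfloor,\quad\text{the box of shape }\mathbf m'\text{ containing }\xi(\ell).\tag{8}$$
We do the same with $u$ and $v$ exchanged. By the Sobol' property, each of these $O(\lambda^s)$ further partitions has $2^{L-\tau}$ equal parts. Take the indicators of all parts, normalised in $L_2(\Omega)$, and multiply those of the further partitions by $\lambda^{-s/2}$. This family also has Gram norm $O(1)$ and pointwise sum of squares $O(m)$.

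To each type attach the vector of values of the characters in $\Gamma$, followed by a small constant times the values of the two families. The quoted proposition applies. Let $W$ be the resulting set of types, and write $\|\phi\|_W^2=(D2^L)^{-1}\sum_W|\phi|^2$.

The upper bound, applied to indicators, shows that $W$ has $O(D)$ elements in each part of the first two partitions, and $O(\lambda^sD)$ in each part of the others. Splitting $\phi=\sum c_{\mathbf H}e_{\mathbf H}$ into its parts inside and outside $\Gamma$ gives
$$\|\phi\|_\Omega\lesssim\|\phi\|_W+\mathcal R,\qquad\|\phi\|_W\lesssim\|\phi\|_\Omega+\mathcal R,\qquad\mathcal R^2=\sum_{\omega(\mathbf H)>U}\Big(\frac{\omega(\mathbf H)}U\Big)^{2\beta}|c_{\mathbf H}|^2.\tag{9}$$
These conclusions are symmetric in $u$ and $v$. They therefore persist when we add the transpose of $W$. The result is $W_{p,t}$.

*Passing to all cells.* Let $e^\circ$ be the edge $e$ with the last $\Lambda$ digits of $X$ and $Y$ set to zero. The cells have shape $\mathbf p=(\mathbf c,a,\mu-a-L)$, with $|\mathbf p|=\nu-L$. Write each frequency uniquely as $h_r=\theta_r+2^{p_r}H_r$ with $-2^{p_r-1}<\theta_r\le2^{p_r-1}$. Let $\phi_\theta$ have as its coefficient $c_{\mathbf H}$ the Fourier coefficient of $\bar G$ at $\mathbf h$.

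For a fixed type, Parseval's identity shows that the mean of $|\bar G(e^\circ)|^2$ over the cells is $\sum_\theta|\phi_\theta|^2$. Apply (9) to each $\phi_\theta$ and sum the squares. To bound the remainders, note that
$$\frac{\omega(\mathbf H)}U\lesssim2^{-(n-t)}|h_xh_y|\prod_{r\le d}\max(2^{c_r},|h_r|).$$
Moreover, $\omega(\mathbf H)>U$ forces $|h_x|\ge2^{a-1}$. If also $|h_x|>2^{a+L}$, then $\omega(\mathbf H)/U\ge2^\rho$. Averaging over $\mathcal T$ only deletes Fourier coefficients, so the remainders have total size $O(2^{-\alpha(n-t)}\kappa_b)$. This proves both inequalities with $e^\circ$ in place of $e$.

*Restoring the last digits.* For $d=0$ we have $e=e^\circ$. Otherwise, $G(e)-G(e^\circ)$ is the sum of $G_{\mathbf i}(e)$ over those $\mathbf i\in\mathcal I$ with $i\le a+L$ and $j\le\mu-a$ for which $i>a+L-\Lambda$ or $j>\mu-a-\Lambda$. By (a) and (b), the terms with $i\le a$ sum to zero, and so do those with $j\le\mu-a-L$. By (c), the remaining terms vanish unless $|\mathbf i|>\nu$.

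Take such a term with $j=\mu-a-\Lambda+j_1$ and $j_1\ge1$; the other case is symmetric. Then $|\mathbf i'-\mathbf c|+(i-a)+j_1>\Lambda$. Choose $(\mathbf m',m_1,m_2)\le(\mathbf i'-\mathbf c,i-a,j_1)$ with sum $\Lambda-\tau$. The edges in a box of shape $\mathbf i$ lie in one cell, and their labels lie in a cyclic interval of length $2^{\Lambda-m_2}$. Their types therefore lie in at most two parts of (8).

By (2) with $B=O(\lambda^sD)$, the function $e\mapsto G(e)-G(e^\circ)$ has $\|\cdot\|_{b,t}$ norm $O(\lambda^s\eta)$. Averaging over $\mathcal T$ does not increase this norm. ∎

The next theorem shows that the superposed measurements can be separated. No phase later than $p$ appears on its right-hand side. Write $S_{p,t}^2=\sum_b\|\bar G\|_{b,t}^2$, summed over the windows of phase $p$.

**Theorem 3.2.** *Suppose that $G$ vanishes on the slab design. If $p\le q$ and $t=q-p$, then*
$$S_{p,t}\lesssim\sum_{p'<p}K^{-(p-p')/2}S_{p',t}+n^\varepsilon\eta,$$
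*with a constant independent of $K$.*

**Proof.** Consider the pool with index $t$ that serves phase $p$, say $p=p_m$, and fix one of its layers. At time $a^*$ its paths are still in the state $(\sigma_{m-1},\sigma_m)$.

Let $z$ be the point of a path. Telescope in $x$ over the stages, and in the stage $[a,a+L]$ round $y$ to $\mu-a$ digits. The rounded term is the value of $G$ at the edge minus its value at the initial node. By (a),
$$0=G(z)=\sum_kG(e_k)+r(z),\tag{10}$$
where $e_k$ is the edge of the path in $b_k$, and
$$r=\sum_{\text{stages }[a,a+L]}\ \ \sum_{\mathbf i\in\mathcal I:\ a<i\le a+L,\ j>\mu-a}G_{\mathbf i}.$$
A box of any shape in the inner sum lies within a box of shape $(\mathbf c,a,\mu-a)$, which contains exactly four points of the layer. Thus (2) gives
$$\sum_z|r(z)|^2\le4\cdot2^\nu\eta^2.\tag{11}$$

Fix the first $a^*$ digits of $x$, the label, and the translate of $\mathbf w$. Let $\mathcal S$ be the set of the $4|\mathcal T|$ paths with these data. Multiply (10) by $\sigma_m$ and sum over $\mathcal S$.

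The terms with $k>m$ cancel exactly. To see this, pair each path with the path that enters $b_k$ at the same node in the state $(-\sigma_{k-1},\sigma_k)$. The two paths have the same label and the same digits of $x$ up to that time, so both belong to $\mathcal S$. They also use the same edge $e_k$. By rule 2, their common digits of $x$ determine
$$\sigma_m\sigma_{k-1}=\prod_{l=m+1}^{k-1}\sigma_{l-1}\sigma_l .$$
Their signs $\sigma_m$ are therefore opposite, which proves the cancellation.

Up to time $a^*$, the rules for paths commute with $\mathcal T$. The initial parts of the paths in $\mathcal S$ thus form four $\mathcal T$-orbits, one for each state. The two orbits with $\sigma_m=1$ use the same orbit of edges in $b_m$; let $e$ be one of these edges. The other two orbits use straight edges there. Dividing by $|\mathcal T|$ gives
$$2|\bar G(e)|\le\sum_{k<m}\ \sum_{\text{four orbits}}|\bar G(e_k)|+\frac1{|\mathcal T|}\sum_{z\in\mathcal S}|r(z)|.$$

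Take the $\ell_2$ norm over all nodes at time $a^*$ and all layers of the pool. Each non-straight edge counted in $S_{p,t}$ occurs once on the left. Each non-straight edge counted in $S_{p_k,t}$ lies on exactly two paths of the pool. Straight edges contribute zero. The pool has $O(n^\varepsilon D_{p,t})$ layers, so Minkowski's inequality and (11) give
$$D_{p,t}^{1/2}S_{p,t}\lesssim\sum_{k<m}D_{p_k,t}^{1/2}S_{p_k,t}+(n^\varepsilon D_{p,t})^{1/2}\eta.$$
Since $D_{p',t}/D_{p,t}=K^{p'-p}$, the theorem follows. ∎

**Theorem 3.3.** *For a suitable constant $K$, every slab function that vanishes on the slab design satisfies*
$$\|ME_{\mathbf g}G\|_2\lesssim2^{-\alpha n}\|G\|_{\alpha,\mathbf c}+n^{-\varepsilon}2^{-\beta n}\|G\|_\beta.$$

**Proof.** Keep $q$ fixed. Let $V_p^2=\sum_b\|\bar G\|_b^2$ and $\bar\kappa_p^2=\sum_b\kappa_b^2$, summed over the windows of phase $p$. With $t=q-p$, apply the first inequality of Theorem 3.1, then Theorem 3.2, then the second inequality of Theorem 3.1. For $p\le q$ this gives
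$$V_p\le C_0\sum_{p'<p}K^{-(p-p')/2}V_{p'}+C_02^{-\alpha n}2^{\alpha(q-p)}\sum_{p'\le p}K^{-(p-p')/2}\bar\kappa_{p'}+C_0n^\varepsilon\eta,$$
where $C_0$ does not depend on $K$.

Choose $K\ge16$ so that $C_0\sum_{l\ge1}(2^{\alpha+1}K^{-1/2})^l\le1/2$. Multiply the inequality by $2^{-(\alpha+1)(q-p)}$ and sum over $p\le q$. The first term on the right is absorbed into the left, leaving
$$V_q\lesssim2^{-\alpha n}\sum_{p\le q}2^{-(q-p)}\bar\kappa_p+n^\varepsilon\eta.$$

Put $\Phi_b=\sum_{\mathbf i'}\Phi_{b,\mathbf i'}$. By (b), $\Phi_b=E_{(\mathbf g,a+L-\Lambda,\mu-a-\Lambda)}G$. If $b$ is in phase $q$, then $\mathcal T$ preserves this grid, and hence $\|M\Phi_b\|_2\le\|\bar G\|_b$. Summing over $q$ and using (7), we obtain
$$\Big(\sum_b\|M\Phi_b\|_2^2\Big)^{1/2}\lesssim2^{-\alpha n}\|G\|_{\alpha,\mathbf c}+P^{1/2}n^\varepsilon\eta.\tag{12}$$

It remains to add up the windows. By (c), $\|E_{\mathbf g}G-\sum_b\Phi_b\|_2\le\eta$. Let $a(b)$ be the start of $b$, and let $A_{a(b)}$ act on $x$. Applying (3) to each $\Phi_{b,\mathbf i'}$ and using (d), we get
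$$\sum_b\|A_{a(b)}M\Phi_b\|_2\lesssim\eta.$$
The functions $M\Phi_b-A_{a(b)}M\Phi_b$ are martingale differences in $x$, so they are orthogonal. Therefore $\|ME_{\mathbf g}G\|_2$ also satisfies the bound (12). Now use (6) and $\vartheta\beta-1/2\ge4\varepsilon$. ∎

We can now assemble the slabs. For $s\ge3$, the interactions between different cubes of levels are removed by grouping pairs of levels into dyadic tiles. This device is due to Käßemodel et al. (2026); see also Dũng (2026).

**Theorem 3.4.** *For every $\alpha>1/2$ and every large $n$, there is a set of $O(n^{s-1}2^n/\log n)$ points satisfying (4).*

**Proof.** Let $\|f\|_\alpha\le1$, and suppose that $f$ vanishes on all the sets introduced below.

*Preliminary corrections.* The first correction set is an optimal set of about $n^{s-1}2^n/\log n$ points for recovering the whole function (Dolbeault et al. 2023). It gives $\|f\|_2\lesssim2^{-\alpha n}(\log n)^\alpha$. By Hölder's inequality,
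$$2^{-\beta n}\|f\|_\beta\lesssim2^{-\alpha n}(\log n)^\alpha.\tag{13}$$
For $s=2$, Theorem 3.3 with $G=f$ now completes the proof.

Let $s\ge3$. The second correction set is the union of the grids of shapes $|\mathbf i|\le n-\log_2n$. It has $O(n^{s-2}2^n)$ points and makes the corresponding surpluses vanish. By (1) and (13), for a constant $C$,
$$\sum_{\mathbf i}\|f_{\mathbf i}\|_2\lesssim n^C2^{-\alpha n}.\tag{14}$$

*Reduction to cubes.* For $\mathbf u,\mathbf v\in\mathbb N_0^{s-1}$, let $\mathcal H_{\mathbf u}=\bigotimes(A_{u_r}-A_{u_r-1})$ be the Haar projection in $(\mathbf w,x)$, and let $f^{\mathbf v}=\sum_jf_{(\mathbf v,j)}$. A set used as an index denotes the sum over that set. We have
$$Mf=\sum_{\mathbf u\le\mathbf v}\mathcal H_{\mathbf u}Mf^{\mathbf v}.$$

Group the pairs by the smallest product $Q$ of dyadic integer intervals that contains both $\mathbf u$ and $\mathbf v$. Let $Q^-$ and $Q^+$ be the products of the lower and upper halves of its sides, with singleton sides left unchanged. The group of $Q$ sums to $\mathcal H_{Q^-}Mf^{Q^+}$.

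For $\gamma\in(\lambda\mathbb N_0)^d$, call the cube $\prod_r[\gamma_r,\gamma_r+\lambda)$ *good* if $|\gamma|\le n-n/\lambda^2$. Put
$$g_r=\gamma_r+\lambda-1,\qquad c_r=\max(\gamma_r-\lambda,0).$$
The groups whose first $d$ sides lie in this cube sum to $\mathcal H^\gamma ME_{\mathbf g}f$. Here $\mathcal H^\gamma$ projects onto the Haar levels of $\mathbf w$ in the cube.

For every other $Q$, let $\mathbf p$ be the upper corner of $Q^-$. Write $|Q|$ for its cardinality, and put
$$m_Q=n+\lceil\log_2(R|Q|^\vartheta)\rceil,\qquad R=\lambda^{(1-\vartheta)/4}.$$
The third correction set consists of the points that determine $f^{Q^+}$ on $\mathcal Q((\mathbf p,0),m_Q)$. By telescoping, this takes $O(2^{m_Q})$ points for each $Q$. By (3) and the Cauchy–Schwarz inequality,
$$\|\mathcal H_{Q^-}Mf^{Q^+}\|_2\lesssim|Q|^{1/2}2^{-\beta m_Q}\Big(\sum_{\mathbf v\in Q^+,\,j}2^{2\beta(|\mathbf v|+j)}\|f_{(\mathbf v,j)}\|_2^2\Big)^{1/2}.$$
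Distinct $Q$ with the same side lengths are disjoint, so their terms are orthogonal. Since $\vartheta\beta>1/2$, the sum of $|Q|^{1/2-\vartheta\beta}$ over all choices of side lengths converges. These groups therefore contribute $O(R^{-\beta}2^{-\beta n}\|f\|_\beta)$. By (13), this is $O(2^{-\alpha n})$ if $C_1$ is large.

We next count the third set. Points are needed only if $|\mathbf p|\le m_Q$. The sides of $Q$ are at most $2p_r+2$, so this implies $|\mathbf p|\le n+O(\log n)$. There are then $O(n^{s-1}/|Q|)$ boxes with given side lengths. Those with $|Q|>\lambda$ cost $O(\lambda^{-(1-\vartheta)/2}n^{s-1}2^n)$ points in total.

Each remaining $Q$ has its first $d$ sides in a cube that is not good, and so $p_{s-1}=O(n/\lambda^2)$. There are $O(n^{s-1}/\lambda^2)$ such boxes, because $\mathbf p$ determines $Q$ up to $2^{s-1}$ choices. Each costs $O(\lambda2^n)$ points. Both totals are within the budget if $C_1$ is large.

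*The good cubes.* Let $\mathcal J_a$ be trigonometric interpolation on $2^{-a}\mathbb Z$, with frequencies in $(-2^{a-1},2^{a-1}]$. Define $G^\gamma$ by applying to $f$, in each variable $w_r$, the operator $\mathcal J_{g_r}-\mathcal J_{c_r}$ if $c_r>0$, and $\mathcal J_{g_r}$ otherwise. This is a slab function.

Include its slab design. Include also the coarse copies obtained by rounding any subset of the coordinates $w_r$ down to $2^{-c_r}\mathbb Z$. The design is invariant under translations by the grid of shape $\mathbf c$. Hence these points determine $G^\gamma$ on the design, and $G^\gamma$ vanishes there. There are $O((n/\lambda)^d)$ good cubes, so (5) gives the required number of points.

Appendix A1 shows that
$$\sum_\gamma\|G^\gamma\|_{\zeta,\mathbf c}^2\lesssim\|f\|_\zeta^2\quad(\zeta=\alpha,\beta),\qquad\|\mathcal H^\gamma ME_{\mathbf g}(f-G^\gamma)\|_2\lesssim2^{-\lambda}n^C2^{-\alpha n}.\tag{15}$$
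The projections $\mathcal H^\gamma$ are mutually orthogonal, and $2^{-\lambda}$ decays faster than any power of $n$. Theorem 3.3 and (13) thus bound the contribution of the good cubes by $O(2^{-\alpha n})$. ∎

Taking the largest $n$ allowed by $N$ proves the upper bound in Theorem 1.1.

## 4 Optimality of the rate

We now show that the iterated logarithm is all that can be saved. The main tool is the bound on online leverage scores of integer matrices due to Woodruff and Yasuda (2022, Theorem 1.5). We include a proof of the form that we need.

**Theorem 4.1.** *Consider an integer matrix with $N$ rows, each of Euclidean norm at most $B\ge1$. Let $\mathcal K_i$ be the space of its kernel vectors supported on the first $i$ coordinates. Let $\pi_i$ be the squared norm of the projection of the $i$th unit vector onto $\mathcal K_i$. Then*
$$\sum_i(1-\pi_i)\le N(1+2\log B).$$

**Proof.** Let $V_i$ be the covolume of the lattice of integer points in $\mathcal K_i$, taken as $1$ for the zero space. We have $\mathcal K_i=\mathcal K_{i-1}$ for at most $N$ indices. These indices leave $V_i$ unchanged and contribute at most $N$.

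For any other index, extend a basis of the previous lattice by one integer vector $z$. Then $|z_i|\ge1$, and the component of $z$ orthogonal to $\mathcal K_{i-1}$ has norm $V_i/V_{i-1}$. Hence $\pi_i\ge(V_{i-1}/V_i)^2$, and
$$1-\pi_i\le-\log\pi_i\le2\log(V_i/V_{i-1}).$$
The sum telescopes. The integer kernel has the same covolume as the lattice of integer points in the row space. By Hadamard's inequality, this is at most $B^N$. ∎

**Theorem 4.2.** *Let $1/2<\alpha<3/2$ and let $N$ be large. For any set $\mathcal P$ of at most $N$ points, there is a real $f$ vanishing on $\mathcal P$ with $\|f\|_\alpha\le1$ and*
$$\min\Big(\|Mf\|_1,\ \Big\|Mf-\int f\Big\|_1\Big)\gtrsim\left(\frac{(\log N)^{s-1}}{N\log\log N}\right)^\alpha.$$

**Proof.** In this proof $n$ is the least integer with $n^{s-1}4^n\ge C_2N\log\log N$, for a large constant $C_2$. Thus $n\asymp\log N$.

*Bump functions.* Let $\psi$ be the piecewise linear function with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$, rescaled so that $\|\psi\|_2=1$. Let $\varphi$ be the hat function on $[0,1]$ with integral $1$. Extend both by zero.

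For a 4-adic box $X\subset\mathbb T^{s-1}$, let $\psi_X$ be the tensor product of the copies of $\psi$ moved affinely to its sides. Define $\varphi_Y$ likewise for a 4-adic interval $Y$. The function $\psi$ is linear on each quarter and orthogonal to linear functions. Hence the $\psi_X$ are mutually orthogonal, and $\|\psi_X\|_2^2=|X|$.

For $0\le l\le n/2$, consider the boxes $R=X\times Y$ with $|X|=4^{l-n}$ and $|Y|=4^{-l}$. They have $S_l\asymp n^{s-2}$ shapes, with $4^n$ boxes of each shape. Discard those that contain more than $4n^{s-1}$ points of $\mathcal P$. The remaining family $\mathcal B_l$ has at least $\frac34S_l4^n$ members. Put $\Psi_R=\psi_X\otimes\varphi_Y$.

Let $Q=n^{C_3}$ for a large integer $C_3$ that depends only on $s$ and $\alpha$. Appendix A2 constructs continuous functions $\tilde\Psi_R$ that vanish outside $R$, satisfy $\|\tilde\Psi_R-\Psi_R\|_\infty\lesssim1/Q$, and take values in $Q^{-s}\mathbb Z$ on $\mathcal P$. They also satisfy
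$$\Big\|\sum c_R\tilde\Psi_R\Big\|_\alpha^2\lesssim4^{(2\alpha-1)n}\sum c_R^2.\tag{16}$$

*A poorly observed scale.* Form the integer matrix $(Q^s\tilde\Psi_R(z))_{z\in\mathcal P,R}$, with its columns in order of decreasing $l$. Its rows have norm $n^{O(1)}$. Let $\Pi_l$ be the orthogonal projection onto the kernel vectors supported on $\bigcup_{l'\ge l}\mathcal B_{l'}$. Theorem 4.1 gives
$$\sum_l\sum_{R\in\mathcal B_l}\big(1-\Pi_l(R,R)\big)\lesssim N\log n.$$
If $C_2$ is large, there is therefore an $l$ for which
$$\sum_{R\in\mathcal B_l}\Pi_l(R,R)\ge\tfrac12S_l4^n.\tag{17}$$
Every box in $\bigcup_{l'\ge l}\mathcal B_{l'}$ lies in one strip $\mathbb T^{s-1}\times Y$ with $|Y|=4^{-l}$. Columns from different strips have disjoint supports. Thus $\Pi_l$ is block diagonal with respect to the strips.

*Adding the strips coherently.* Take independent uniform signs $\sigma_X$ for the boxes with $|X|=4^{l-n}$. Put $u_R=\sigma_X$ for $R=X\times Y\in\mathcal B_l$, and $u_R=0$ otherwise. Define
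$$c=\Pi_lu,\qquad F=\sum c_R\Psi_R,\qquad\tilde F=\sum c_R\tilde\Psi_R,\qquad h=\sum\sigma_X\psi_X.$$
Then $\tilde F$ vanishes on $\mathcal P$, and $\sum c_R^2\le S_l4^n$. Orthogonality gives $\|MF\|_2\le\|F\|_2\lesssim S_l^{1/2}$. By block diagonality and (17),
$$\mathbb E\langle MF,h\rangle=4^{-n}\,\mathbb E\langle\Pi_lu,u\rangle\ge S_l/2.$$

At each point, $h$ is a sum of $S_l$ bounded, independent, centred terms. Hence $\mathbb E\|h\|_4^4\lesssim S_l^2$. By Hölder's inequality,
$$S_l/2\le(\mathbb E\|MF\|_1)^{1/2}(\mathbb E\|MF\|_2^2)^{1/4}(\mathbb E\|h\|_4^4)^{1/4}.$$
For some choice of signs we thus have $\|MF\|_1\gtrsim S_l^{1/2}$.

Also $\int F=0$. Each point lies in $O(n^{s-1})$ boxes, so
$$\|\tilde F-F\|_2\lesssim Q^{-1}(n^{s-1}S_l)^{1/2}=o(S_l^{1/2}).$$
Finally, (16) gives $\|\tilde F\|_\alpha\lesssim4^{\alpha n}S_l^{1/2}$. For $f=\tilde F/\|\tilde F\|_\alpha$, both norms in the theorem are therefore at least a constant times $4^{-\alpha n}$. ∎

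Apply Theorem 4.2 to the points that a method chooses when run on the zero function. The method returns the same answer for $f$ and $-f$, so its $L_1$ error for one of them is at least $\|Mf\|_1$. This completes the proof of Theorem 1.1.

## 5 Examples

### 5.1 Bivariate posteriors

Take $s=2$ and $\alpha=1$. The union of our point set and its transpose gives both marginals. The minimal errors compare as follows.

| Quantity | Order of the minimal error |
|---|---|
| Normalising constant | $N^{-1}(\log N)^{1/2}$ |
| Both marginals | $N^{-1}\log N/\log\log N$ |
| Whole posterior | $N^{-1}\log N$ |

A single rank-1 lattice, such as the Korobov lattices used by Joshi, Brown and Joe (2016), is far from this rate. The reason is the aliasing argument of Byrenheid et al. (2017). By the pigeonhole principle, the dual lattice has a nonzero vector $(h,l)$ with $|h|,|l|\le\sqrt N$. The function $e^{2\pi\mathrm ihx}-e^{-2\pi\mathrm ily}$ vanishes on the lattice, and its marginal has norm at least $1$. Every method based on these points therefore has error at least of order $N^{-\alpha/2}$.

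### 5.2 Normalised posteriors

Let $\pi\ge0$ have $\|\pi\|_\alpha\le2$ and $Z=\int\pi\ge1/2$. Suppose that an estimate of $M\pi$ has $L_1$ error $e\le Z/2$. After normalisation its $L_1$ error is at most $4e/Z$.

Conversely, take $f$ from Theorem 4.2 and a small constant $c>0$. The posteriors $1\pm cf$ belong to this class and agree on $\mathcal P$. Their normalised marginals differ by
$$\frac{2c\,(Mf-\int f)}{1-c^2(\int f)^2}.$$
For $1/2<\alpha<3/2$, the rate in Theorem 1.1 is thus also the exact minimax rate for the normalised marginal in total variation.

## 6 Discussion

We have found the exact cost of integrating out one parameter when $1/2<\alpha<3/2$. The two proofs locate the iterated logarithm in the same place. The construction superposes measurements whose strengths grow geometrically, over a range that is a power of $\log N$. This leaves room for order $\log\log N$ of them. The lower bound charges each evaluation the logarithm of a power of $\log N$, and so shows that no design has more room.

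The result is asymptotic. The constants are large, and the window designs rely on a subsampling theorem, so we do not claim a gain at practical sample sizes.

Two cases are not settled here. For $\alpha\ge3/2$ the upper bound still holds, but the rounding argument of Appendix A2 fails and we have no matching lower bound. We have also not determined the exact order when two or more parameters are integrated out. That case includes the one dimensional marginals for $s\ge3$.

## A1. Details on trigonometric interpolation

We prove (15). In one variable, $\mathcal J_a\phi$ is the truncation of $\phi$ to its frequency range plus an aliased part. Fix $1/2<\zeta'<\zeta$. The Cauchy–Schwarz inequality in each residue class modulo $2^a$ shows that $2^{2\zeta a}$ times the squared $L_2$ norm of the aliased part is
$$\lesssim\sum_{|h|\ge2^{a-1}}(2^a/|h|)^{2(\zeta-\zeta')}|h|^{2\zeta}|\hat\phi(h)|^2.$$
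The sum of these bounds over $a$ is $O(\|\phi\|_\zeta^2)$. The truncated parts of the operators defining $G^\gamma$ occupy frequency ranges with bounded overlap. On these ranges, $\max(2^{c_r},|h|)\asymp\max(1,|h|)$. This proves the first estimate in one variable. Taking Hilbert tensor products proves it in general.

On the grid of shape $\mathbf g$, the function $f-G^\gamma$ is a signed sum of fewer than $2^d$ terms. Each applies $\mathcal J_{c_r}$ to $f$ in a nonempty set of coordinates with $c_r>0$. By discrete Parseval, the image of such a term under $ME_{\mathbf g}$ has the same norm as $ME_{\mathbf g'}f$, where $\mathbf g'$ has $c_r$ in those coordinates and $g_r$ in the others. This norm is bounded by (14).

In one of those coordinates, $\mathcal H^\gamma$ annihilates the range of $E_{\gamma_r-1}$. For a trigonometric polynomial $\phi$ of degree at most $2^{c_r-1}$, Bernstein's inequality gives
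$$\|E_{g_r}\phi-E_{\gamma_r-1}\phi\|_2\lesssim2^{c_r-\gamma_r}\|\phi\|_2=2^{-\lambda}\|E_{g_r}\phi\|_2.$$
The second estimate follows.

## A2. Rounding the bump functions

Fix $\zeta\in(\alpha,3/2)$, and let $\Delta_h^2$ denote the second difference with step $h$. Let $\phi$ be $\psi$ or $\varphi$. Take at most $m=4n^{s-1}+2$ knots in $[0,1]$, including $0$ and $1$. Choose $b\in(0,1)$ so that $Q\phi(t)+b$ is at distance at least $1/(2m)$ from $\mathbb Z$ at every knot $t$. At the knots put
$$\delta(t)=\lfloor Q\phi(t)+b\rfloor/Q-\phi(t),$$
then interpolate linearly and extend by zero. We have $\delta(0)=\delta(1)=0$ and $|\delta|\le1/Q$.

Two rounded values differ only if the original values differ by at least $1/(mQ)$. Hence $\delta$ has slopes $O(m)$. It has at most $m$ corners, so
$$\|\Delta_h^2\delta\|_2\lesssim\min(m^2|h|^{3/2},Q^{-1})\le|h|^\zeta$$
when $C_3$ is large. Thus $\tilde\phi=\phi+\delta$ is bounded, has values in $Q^{-1}\mathbb Z$ at the knots, and satisfies $\|\Delta_h^2\tilde\phi\|_2\lesssim|h|^\zeta$. Define $\tilde\Psi_R$ by making this change in each factor of $\Psi_R$. The knots are the rescaled coordinates of the points of $\mathcal P\cap R$.

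To prove (16), let $F_{\mathbf j}$ be the part of the sum over boxes with sides $4^{-j_r}$. Put $B_{\mathbf j}^2=4^{-n}\sum c_R^2$, summed over these boxes. Let $\mathcal F_{\mathbf k}$ project onto the frequencies with $\lfloor4^{k_r-1}\rfloor\le|h_r|<4^{k_r}$.

In each coordinate with $k_r>j_r$, apply the second difference with step $4^{-k_r}/2$. Its multiplier is bounded away from zero on these frequencies, and the differenced bumps have bounded overlap. Therefore
$$\|\mathcal F_{\mathbf k}F_{\mathbf j}\|_2\lesssim B_{\mathbf j}\prod_r\min(1,4^{-\zeta(k_r-j_r)}).$$
Since $|\mathbf j|=n$, this gives
$$4^{\alpha|\mathbf k|}\|\mathcal F_{\mathbf k}F_{\mathbf j}\|_2\lesssim4^{\alpha n}B_{\mathbf j}\prod_r4^{-\min(\alpha,\zeta-\alpha)|k_r-j_r|}.$$
Sum over $\mathbf j$, take the $\ell_2$ norm over $\mathbf k$, and apply Young's inequality to obtain (16).
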